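# RECURSIVE ESTIMATION AS A FEEDBACK CONTROLLED PROCESS: FINITE-TIME BOUNDS FOR WHITE GAUSSIAN INPUTS AND LOG-CONCAVE NOISE

Claude

*Autonomous unpublished manuscript*

The simple stochastic approximation (LMS) estimator of $n$ parameters is studied when its gain may depend on the whole past and on the current residual. For white Gaussian inputs, any log-concave noise and $n\ge6$, the least mean square error after $t$ steps lies between $V(t/(n-5))$ and $V(t/(n+2))$ for all $t$, where $V$ solves a scalar differential equation. The control giving the upper bound uses the norm of the current error. For $t\le e^{n/4}$, an explicit control computed in advance attains $V(t/n)$ up to factors $1\pm\varepsilon$ and a remainder exponentially small in $\varepsilon^2n$. For Gaussian noise, no such feedback in dimension $n\ge5$ is ever better than Markl's optimal gain sequence in dimension $n-4$.

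## 1. INTRODUCTION

Markl [1, Theorem 5.1] found the gain sequence that minimizes the mean square error of simple stochastic approximation at all times simultaneously, when the inputs are white and Gaussian. Related sequences are derived in [2, 3, 4], and schedules for correlated inputs are optimized in [5, 6]. In these works the competing gains are numbers fixed before the estimation starts. The gains used in practice often react to the observed residuals, see e.g. [7]. How much can such feedback achieve in a finite number of steps, and which control is then the best?

The known answers are asymptotic or approximate. As time tends to infinity, the residual should be passed through the score function of the noise [8, 9]. For infinite dimension, learning rules have been optimized by the variational methods of statistical physics [10, 11]. The score function of the residual was proposed as the optimal error nonlinearity in [12], under long-filter approximations. The nonlinearity used below and its limiting differential equation come from this line of work. Our contribution is to prove bounds in finite dimension and finite time, against all feedback gains.

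Markl's argument does not carry over. Under feedback the mean square error no longer obeys a state equation, and a controller can profit from the fluctuations of the actual error. We show that the *reciprocal* of the actual squared error obeys a state inequality whatever the controller does. For white Gaussian inputs this has two consequences.

1. If the noise is Gaussian and $n\ge5$, any accuracy reached by feedback in $t$ steps is reached by Markl's law in $\lceil (n+2)t/(n-4)\rceil$ steps. His optimality theorem thus extends, with this loss, from gain sequences to feedback controls.
2. If the noise is log-concave and $n\ge6$, the optimal trajectory is determined up to the factor $(n+2)/(n-5)$ in time. For non-Gaussian noise and large $n$ it is strictly better than Markl's. For uniform noise and large $t/n$, the error is of order $(n/t)^2$ instead of $n/t$.

Section 2 describes the model and Section 3 the controls. The special case of Gaussian noise is treated in Section 4. The main results are in Section 5. Section 6 extends the lower bound to normalized algorithms and to time-variant systems.

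## 2. THE IDENTIFICATION MODEL

We use the following notation:

- $\mathbf z_t,\ y_t,\ \eta_t$: the $n$-dimensional input, the output and the noise
- $\mathbf b,\ \hat{\mathbf b}_t$: the fixed unknown vector and its estimate
- $\mathbf d_t=\mathbf b-\hat{\mathbf b}_t$: the error
- $s_t=|\mathbf d_t|^2$ and $S_t=\mathsf E s_t$: the actual and the mean squared error
- $e_t=y_t-\mathbf z_t^{\mathrm T}\hat{\mathbf b}_{t-1}$: the residual

The system and the estimator are

$$y_t=\mathbf z_t^{\mathrm T}\mathbf b+\eta_t,\qquad \hat{\mathbf b}_t=\hat{\mathbf b}_{t-1}+\varphi_t(e_t)\,\mathbf z_t .\tag{2.1}$$

Thus the gain is $\varkappa_t=\varphi_t(e_t)/e_t$. The initial estimate is nonrandom and $S_0=s_0>0$.

All inputs and noises are independent, and $\mathbf z_t\sim N(\mathbf 0,\mathbf I)$. An input variance $\sigma_z^2\ne1$ is reduced to this case by multiplying $\mathbf b$ by $\sigma_z$. The noises are identically distributed. Except in Theorem 6.1, they have a log-concave density with mean zero and variance $\sigma^2$. The Gaussian, Laplace, logistic and uniform laws are examples.

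Let $x\sim N(0,1)$ be independent of the noise $\eta$, and for $s>0$ let $p_s$ be the density of $e=\eta+\sqrt s\,x$. Put

$$\psi_s=-p_s'/p_s,\qquad \mu=\sqrt s\,\psi_s(e),\qquad I(s)=\mathsf E\,\psi_s(e)^2,\qquad \Gamma(s)=s^2I(s).$$

Thus $I(s)$ is the Fisher information of the smoothed noise.

**Lemma 2.1.**

(a) We have $0\le\psi_s'\le1/s$, $\ \mathsf E\{x\mid e\}=\mu$, and $\mathsf E\{\exp(\theta(x-\mu))\mid e\}\le\exp(\theta^2/2)$ for all real $\theta$.

(b) We have $0<I(s)=\mathsf E\psi_s'(e)\le1/s$. The function $I$ is nonincreasing, and $\Gamma$ is nondecreasing and convex.

(c) We have $\mathsf E\{\mu^2x^2\}\le3sI(s)$ and $\mathsf E\{\mu^2\exp((\mu^2+x^2)/8)\}\le12\,sI(s)$.

*Proof.* Write $\psi=\psi_s$. Shifting the Gaussian variable gives

$$\log\mathsf E\{\exp(\theta x)\mid e\}=\theta^2/2+\log p_s(e-\theta\sqrt s)-\log p_s(e).\tag{2.2}$$

Hence the conditional mean of $x$ is $\mu$ and its conditional variance is $1-s\psi'\ge0$. A convolution of log-concave densities is log-concave [13]. So $\psi'\ge0$, and the right side of (2.2) is at most $\theta^2/2+\theta\mu$. This proves (a).

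By (a) the conditional cumulants of $x$ of each order $j\ge2$ are bounded. By (2.2), every derivative of $\psi$ is then bounded, locally uniformly in $s$. Since $p_s$ has exponential tails, we may use the rules

$$\mathsf E\{\psi f\}=\mathsf Ef',\qquad \frac{d}{ds}\mathsf Ef=\mathsf E\{\partial_sf+f''/2\}$$

for polynomials $f$ in $\psi$ and its derivatives. The first rule gives $I=\mathsf Ew$, where $w=\psi'$. The heat equation for $p_s$ gives

$$\partial_s\psi=\psi''/2-\psi\psi',\qquad \partial_sw=w''/2-\psi w'-w^2 .$$

Taking $f=\psi^2$ and $f=w^2$, we obtain the classical formulas (cf. [14])

$$I'=-\mathsf Ew^2,\qquad I''=\mathsf E\{w'^2+2w^3\}.$$

Consequently

$$\Gamma'=\mathsf E\{sw(2-sw)\}\ge0,\qquad \Gamma''=\mathsf E\{2w(1-sw)^2+s^2w'^2\}\ge0,$$

which proves (b).

Next, $\mathsf E\psi^{2j+2}=(2j+1)\mathsf E\{\psi^{2j}w\}$. Therefore

$$\mathsf E\{\psi^2x^2\}=\mathsf E\{\psi^2(1-sw+s\psi^2)\}=I+2s\,\mathsf E\{\psi^2w\}\le3I .$$

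The same identity gives $\mathsf E\mu^{2j+2}\le(2j+1)!!\,sI$. Summing the exponential series, we get $\mathsf E\{\mu^2\exp(3\mu^2/8)\}\le8sI$. Integrating the last bound in (a) over $\theta\sim N(0,1/2)$ gives $\mathsf E\{\exp((x-\mu)^2/4)\mid e\}\le\sqrt2$. Since $x^2\le2\mu^2+2(x-\mu)^2$, part (c) follows. □

The case $v=1$ of part (b) of the next lemma is familiar from the theory of James–Stein estimation.

**Lemma 2.2.** Let $Y\sim\chi^2_{n-1}$ and $y$ be independent, let $a$ be real, and put $D=(a-y)^2+Y$.

(a) If $n\ge6$ and $\mathsf E\exp(\theta y)\le\exp(\theta^2/2)$ for all $\theta$, then $\mathsf ED^{-1}\le(a^2+n-5)^{-1}$.

(b) If $n\ge5$ and $y\sim N(0,v)$ with $0<v\le1$, then $\mathsf ED^{-1}\le(a^2+n-3-v)^{-1}$.

*Proof.* We have

$$\mathsf ED^{-1}=\int_0^\infty(1+2\lambda)^{-(n-1)/2}\,\mathsf E\exp(-\lambda(a-y)^2)\,d\lambda .$$

(a) Use $-\lambda(a-y)^2\le-\theta(a-y)+\theta^2/(4\lambda)$ with $\theta=2\lambda a/(1+2\lambda)$. The expectation under the integral is then at most $\exp(-ua^2)$, where $u=\lambda/(1+2\lambda)$. Hence

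$$\mathsf ED^{-1}\le\int_0^{1/2}(1-2u)^{(n-5)/2}\exp(-ua^2)\,du\le\int_0^\infty \exp(-u(a^2+n-5))\,du .$$

(b) The expectation equals $(1+2\lambda v)^{-1/2}\exp(-ua^2)$, where now $u=\lambda/(1+2\lambda v)$. With $B(u)=1+2u(1-v)$ we get

$$\mathsf ED^{-1}=\int_0^{1/(2v)}G(u)\,du,\qquad G(u)=(1-2uv)^{(n-4)/2}B(u)^{-(n-1)/2}\exp(-ua^2).$$

Since $B\ge1$,

$$-(BG)'=\Big[B\Big(a^2+\frac{(n-4)v}{1-2uv}\Big)+(n-3)(1-v)\Big]G\ \ge\ (a^2+n-3-v)\,G .$$

The integral of the left side equals 1. □

## 3. CONTROL OF THE ESTIMATION PROCESS

Let $\mathcal F_t$ be generated by the inputs and noises up to time $t$ and by any independent randomization.

A **feedback control** is a sequence of real functions $\varphi_t(e)$, jointly measurable with respect to $\mathcal F_{t-1}$ and $e$. No condition is imposed on sign, size or continuity. The functions may even depend on $\mathbf b$. The only restriction is that the current input enters the gain through $e_t$ alone.

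A control is **programmed** if the functions $\varphi_t$ are nonrandom and depend only on $n$, $S_0$ and the noise law. It is **linear** if, in addition, $\varphi_t(e)=\varkappa_te$.

The result of [1, Theorem 5.1 and (5.12)] can be stated as follows. In dimension $k$, one linear control minimizes $S_t$ among linear controls for all $t$. Its trajectory is

$$M_0(k)=S_0,\qquad M_t(k)=f_k(M_{t-1}(k)),\qquad f_k(S)=S-\frac{S^2}{(k+2)S+k\sigma^2}.\tag{3.1}$$

Now consider one step of a feedback control. Condition on $\mathcal F_{t-1}$ and let $s=s_{t-1}>0$. Put

$$x=\mathbf z_t^{\mathrm T}\mathbf d_{t-1}/\sqrt s,\qquad Y=|\mathbf z_t|^2-x^2 .$$

Then $x\sim N(0,1)$, $Y\sim\chi^2_{n-1}$ and $\eta_t$ are independent. Moreover $e_t=\eta_t+\sqrt s\,x$, and

$$s_t=(\sqrt s-\varphi x)^2+\varphi^2Y,\qquad\varphi=\varphi_t(e_t).\tag{3.2}$$

**Theorem 3.1.** For $n\ge6$, every feedback control satisfies

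$$\mathsf E\Big\{\frac1{s_t}\,\Big|\,\mathcal F_{t-1}\Big\}\le\frac1{s_{t-1}}+\frac{I(s_{t-1})}{n-5}.\tag{3.3}$$

If the noise is Gaussian and $n\ge5$, then

$$\mathsf E\Big\{\frac1{s_t}\,\Big|\,\mathcal F_{t-1}\Big\}\le\frac1{f_{n-4}(s_{t-1})}.\tag{3.4}$$

*Proof.* Condition also on $e_t$, so that $\beta=\varphi/\sqrt s$ is fixed. If $\beta\ne0$, then (3.2) reads

$$s_t/s=\beta^2\big[(a-y)^2+Y\big],\qquad a=1/\beta-\mu,\quad y=x-\mu .$$

By Lemmas 2.1(a) and 2.2(a), with $N=n-5$,

$$\mathsf E\{s/s_t\mid\mathcal F_{t-1},e_t\}\le\frac1{(1-\beta\mu)^2+N\beta^2}\le1+\frac{\mu^2}N .\tag{3.5}$$

The second inequality is the Cauchy–Schwarz inequality applied to $1=(1-\beta\mu)+\beta\mu$. The bound also holds for $\beta=0$. Since $\mathsf E\mu^2=sI(s)$, we get (3.3).

For Gaussian noise, $y$ is conditionally $N(0,v)$ with $v=\sigma^2/(s+\sigma^2)$, and $\mathsf E\mu^2=1-v$. Lemma 2.2(b) gives (3.5) with $N=n-3-v$. Thus

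$$\mathsf E\{s/s_t\mid\mathcal F_{t-1}\}\le1+\frac{s}{(n-3)s+(n-4)\sigma^2}=\frac s{f_{n-4}(s)} .$$

In both cases it follows inductively that $s_t>0$ almost surely. □

## 4. THE GAUSSIAN NOISE

Here the feedback problem can be compared directly with Markl's problem in a smaller dimension.

**Theorem 4.1.** Let the noise be Gaussian and $n\ge5$. For every feedback control and every $t$,

$$S_t\ \ge\ \frac1{\mathsf E\{1/s_t\}}\ \ge\ M_t(n-4)\ \ge\ M_{\lceil(n+2)t/(n-4)\rceil}(n).\tag{4.1}$$

*Proof.* The function

$$g_k(J)=\frac1{f_k(1/J)}=J+\frac J{k+1+k\sigma^2J}$$

is increasing and concave. By (3.4) and Jensen's inequality,

$$\mathsf E\{1/s_t\}\le g_{n-4}(\mathsf E\{1/s_{t-1}\}).$$

Induction gives the middle inequality in (4.1). The first one is again Jensen's inequality.

For the last one, put $L(S)=\sigma^2/S-\log S$. This function is decreasing, convex in $S$ and concave in $1/S$. The corresponding tangent inequalities give

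$$\frac1{k+2}\le L(f_k(S))-L(S)\le\frac1k .\tag{4.2}$$

So $t$ steps in dimension $n-4$ raise $L$ by at most $t/(n-4)$, while each step in dimension $n$ raises it by at least $1/(n+2)$. □

The number four cannot be reduced in the middle inequality of (4.1). To see this, take $\varphi_1(e)=S_0e/((n-4)\sigma^2)$ and $X=s_1/S_0$. From (3.2) and $1/X\ge\sum_{j=0}^3(1-X)^j$ we obtain

$$\mathsf E\{S_0/s_1\}\ge1+\frac{S_0}{(n-4)\sigma^2}+O(S_0^{3/2})\qquad(S_0\to0).$$

For any real $k>n-4$ and small $S_0$, this exceeds $S_0/f_k(S_0)$.

## 5. THE OPTIMAL CONTROL

We return to an arbitrary log-concave noise. Define

$$\Phi(s)=\int_s^{S_0}\frac{du}{\Gamma(u)}\qquad(s>0).$$

Since $0<\Gamma(u)\le u$, the function $\Phi$ maps $(0,S_0]$ onto $[0,\infty)$. Its inverse $V$ solves

$$V'(\tau)=-V(\tau)^2\,I(V(\tau)),\qquad V(0)=S_0 .\tag{5.1}$$

**Theorem 5.1.** Let $n\ge6$. Every feedback control satisfies

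$$S_t\ge V\Big(\frac t{n-5}\Big)\qquad\text{for all }t.\tag{5.2}$$

The feedback control

$$\varphi_t(e)=\frac{s_{t-1}}{n+2}\,\psi_{s_{t-1}}(e)\tag{5.3}$$

satisfies

$$S_t\le V\Big(\frac t{n+2}\Big)\qquad\text{for all }t.\tag{5.4}$$

*Proof.* The derivative of $\Phi$ with respect to $1/s$ is $1/I(s)$. By Lemma 2.1(b), $\Phi$ is therefore concave in $1/s$ and convex in $s$. Concavity gives

$$\Phi(s_t)\le\Phi(s_{t-1})+\frac{1/s_t-1/s_{t-1}}{I(s_{t-1})}.$$

By (3.3) and $I(s)\le1/s$, the means $\mathsf E\{1/s_t\}$ are finite. As $\Phi(s)\le 1/(sI(S_0))$, the positive part of $\Phi(s_t)$ is integrable. We may thus take expectations, and (3.3) yields

$$\mathsf E\,\Phi(s_t)\le\frac t{n-5}.$$

If $S_t<\infty$, convexity gives $\Phi(S_t)\le t/(n-5)$, which is (5.2). If $S_t=\infty$, there is nothing to prove.

Under the control (5.3), equation (3.2) and Lemma 2.1 give, with $s=s_{t-1}$,

$$\mathsf E\{s_t\mid\mathcal F_{t-1}\}=s-\frac{2s\,\mathsf E\mu^2}{n+2}+\frac{s\,\mathsf E\{\mu^2(x^2+n-1)\}}{(n+2)^2}\le s-\frac{\Gamma(s)}{n+2}.$$

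Since $\Gamma$ is convex, $S_t\le S_{t-1}-\Gamma(S_{t-1})/(n+2)$. Since $\Gamma$ is nondecreasing, this implies $\Phi(S_t)\ge\Phi(S_{t-1})+1/(n+2)$. This proves (5.4). □

The law (5.3) needs the actual squared error, which a real estimator does not know. We now replace it by a sequence computed in advance, and first estimate the effect of a mismatch. In the rest of this section, $C$ denotes absolute constants that may change from line to line.

**Lemma 5.1.** Let $S>0$, $r\ge0$ and $m=\sqrt S\,\psi_S(\eta+\sqrt{rS}\,x)$. Put $\iota=SI(S)$. Then $\mathsf E\{mx\}\ge0$, and

$$\mathsf E\{m^2\exp((m^2+x^2)/16)\}\le C\iota\qquad(0\le r\le9/8),\tag{5.5}$$

$$\mathsf E\{mx\}\ge\iota,\qquad\mathsf Em^2\le\iota\,(1+C(r-1))\qquad(1\le r\le9/8).\tag{5.6}$$

*Proof.* Gaussian integration by parts gives

$$\mathsf E\{mx\}=S\sqrt r\;\mathsf E\,\psi_S'(\eta+\sqrt{rS}\,x)\ge0 .$$

Let $1\le r\le9/8$. The density of $\sqrt r\,x$ relative to $N(0,1)$, at a point $u$, lies between $r^{-1/2}$ and $\exp((r-1)u^2/2)$. The lower estimate and $\psi_S'\ge0$ give the first part of (5.6). The upper estimate is at most $\exp(u^2/16)$, and also at most $1+C(r-1)\exp(u^2/8)$. Together with Lemma 2.1(c), this gives (5.5) and the second part of (5.6).

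Let $r\le1$. Take an independent $x'\sim N(0,1)$ and put

$$u=\sqrt r\,x+\sqrt{1-r}\,x',\qquad u'=\sqrt{1-r}\,x-\sqrt r\,x',\qquad\tilde m=\sqrt S\,\psi_S(\eta+\sqrt S\,u).$$

The variables $u,u'$ are independent and standard normal, and $x^2\le u^2+u'^2$. Since $\psi_S$ is nondecreasing, $|\tilde m|\ge|m|$ whenever $mx'\ge0$. Given $(\eta,x)$, this event has probability at least $1/2$. Hence the left side of (5.5) is at most

$$2\,\mathsf E\{\tilde m^2\exp((\tilde m^2+u^2)/16)\}\;\mathsf E\exp(u'^2/16),$$

and Lemma 2.1(c) applies. □

**Theorem 5.2.** There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge6$ and $0<\varepsilon\le1/2$, and define the programmed control

$$\varphi_t(e)=\frac{\bar S_{t-1}}n\,\psi_{\bar S_{t-1}}(e),\qquad\bar S_t=\bar S_{t-1}-\frac{1-\varepsilon}n\,\Gamma(\bar S_{t-1}),\qquad\bar S_0=S_0 .\tag{5.7}$$

Then, for every log-concave noise and all $t\le e^{n/4}$,

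$$S_t\le(1+\varepsilon)\,V\Big(\frac{(1-\varepsilon)t}n\Big)+\frac{C_0S_0}\varepsilon\exp(-c_0\varepsilon^2n).\tag{5.8}$$

*Proof.* Put $r_t=s_t/\bar S_t$ and $h_t=\bar S_{t-1}I(\bar S_{t-1})/n\le1/n$. The sequence $\bar S_t$ is positive and decreasing. As in the proof of (5.4), and by telescoping,

$$\bar S_t\le V((1-\varepsilon)t/n),\qquad\sum_{j>k}\bar S_{j-1}h_j\le2\bar S_k .\tag{5.9}$$

In one-step computations we condition on $\mathcal F_{t-1}$ and write $S=\bar S_{t-1}$, $r=r_{t-1}$, $h=h_t$. With $m$ as in Lemma 5.1, equation (3.2) becomes

$$\frac{s_t}S=r+\Delta,\qquad\Delta=-\frac{2\sqrt r\,mx}n+\frac{m^2(x^2+Y)}{n^2}.\tag{5.10}$$

*1) A rough bound for all $r$.* Let $m_0=\sqrt S\,\psi_S(\eta)$ and $D=m-m_0$. By Lemma 2.1(a),

$$D^2\le\sqrt r\,xD\le rx^2 .$$

Also $m_0$ is independent of $x$, and $\mathsf Em_0^2\le Cnh$ by (5.5) with $r=0$. Using $m^2\le\frac54D^2+5m_0^2$, we obtain

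$$\mathsf E\Delta\le\frac1n\,\mathsf E\Big\{\sqrt r\,xD\,\frac{5x^2-3n}{4n}\Big\}+Ch\le Cr\,\mathsf E\{x^4;\ x^2>3n/5\}+Ch\le Cre^{-n/4}+Ch .$$

Iteration and (5.9) give

$$\mathsf E\{s_t\mid\mathcal F_k\}\le C(s_k+\bar S_k)\qquad(k\le t\le e^{n/4}).\tag{5.11}$$

*2) A high moment for $r$ below or close to 1.* Let $\delta=c_1\varepsilon$ and $p=\delta n$, where $c_1\le1/100$ is an absolute constant fixed below. If $p<2$, then $\varepsilon^2n$ is bounded, and (5.8) follows from (5.11) with $k=0$. So assume $p\ge2$. In particular $1/n\le\delta$.

Let $r\le1+\delta$, and put

$$R=\max(r,1),\qquad Z=(1+|mx|/n)^2+m^2Y/n^2\ge1 .$$

Both $r$ and $r+\Delta$ lie in $[0,RZ]$. Taylor's formula therefore gives

$$(r+\Delta)^p\le r^p+pr^{p-1}\Delta+p^2R^p\Delta^2Z^p .\tag{5.12}$$

Let $\|\cdot\|_q$ denote the $L^q$ norm with respect to $Y$ alone. The moments of the chi-square law give $\|Y\|_q\le n+2q$. By Minkowski's inequality,

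$$\|Z\|_{2p}\le\exp\big(3(m^2+x^2)/n\big),\qquad\|\Delta\|_4^2\le Cn^{-2}m^2(1+m^2+x^2)^3 .$$

Since $3p/n<1/32$, the Cauchy–Schwarz inequality and (5.5) yield

$$\mathsf E\{\Delta^2Z^p\}\le Ch/n .$$

By (5.10) and Lemma 5.1, $\mathsf E\Delta\le Ch$ when $r\le1$, and $\mathsf E\Delta\le-h(1-C\delta)$ when $1\le r\le1+\delta$.

Finally, $r_t=(r+\Delta)/(1-(1-\varepsilon)h)$, and

$$(1-(1-\varepsilon)h)^{-p}\le\exp\big(ph(1-\varepsilon)(1+\delta)\big).$$

Insert these estimates into (5.12), using $p/n=\delta$. For $1\le r\le1+\delta$ we get

$$\mathsf E\,r_t^p\le r^p\exp\big(ph(C\delta-\varepsilon)\big).$$

We fix $c_1$ so small that $C\delta\le\varepsilon$. For $r\le1$ we get $\mathsf E\,r_t^p\le r^p+Cph$, because $ph\le1$. Thus in both cases

$$\mathsf E\{r_t^p\mid\mathcal F_{t-1}\}\le r_{t-1}^p+Cph_t\qquad\text{if }r_{t-1}\le1+\delta .\tag{5.13}$$

*3) Stopping.* Let $\nu$ be the first time at which $r_t>1+\delta$. Multiply (5.13) by $\bar S_t\le\bar S_{t-1}$ and sum up to $t\wedge\nu$. By (5.9),

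$$\mathsf E\{\bar S_{t\wedge\nu}\,r_{t\wedge\nu}^p\}\le CpS_0 .$$

On $\{\nu\le t\}$ we have $s_\nu+\bar S_\nu\le2(1+\delta)^{1-p}\,\bar S_\nu r_\nu^p$. Hence (5.11) gives

$$\mathsf E\{s_t;\ \nu\le t\}\le CpS_0(1+\delta)^{-p}\le C\delta^{-1}S_0\exp(-\delta^2n/4).$$

On $\{\nu>t\}$ we have $s_t\le(1+\delta)\bar S_t$. Together with (5.9), this proves (5.8). □

We now compare these controls with the optimal linear control. Let $V_G$ be the solution of (5.1) for Gaussian noise of variance $\sigma^2$, that is, for $I(s)=1/(s+\sigma^2)$.

**Theorem 5.3.** Fix the log-concave noise law, $S_0$ and $\tau>0$, and let $t=\lfloor\tau n\rfloor$, $n\to\infty$. The infimum of $S_t$ over all feedback controls tends to $V(\tau)$. So does $S_t$ under the programmed control (5.7) with $\varepsilon=n^{-1/4}$. The optimal linear control gives the limit $V_G(\tau)\ge V(\tau)$, with equality only for Gaussian noise.

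*Proof.* The first two assertions follow from (5.2) and (5.8). The limit of $M_t(n)$ follows from (4.2). The Cramér–Rao inequality gives $I(s)\ge1/(s+\sigma^2)$. It is strict for all $s>0$ unless $\eta+\sqrt s\,x$, and hence $\eta$, is Gaussian. Comparing the two functions $\Phi$ completes the proof. □

Two examples show the size of the improvement. Fix $S_0$, and let $n\to\infty$ and $t/n\to\infty$, with $t$ bounded by a fixed power of $n$. The remainder in (5.8) with $\varepsilon=n^{-1/4}$ is then negligible in both examples. The optimal linear control gives $S_t\sim\sigma^2n/t$.

1) For Laplace noise, $I(s)\to2/\sigma^2$ as $s\to0$. The optimal error is asymptotic to $\sigma^2n/(2t)$.

2) For noise uniform on $[-\ell,\ell]$, let $F$ be the standard normal distribution function. Substituting $u=(\ell-|e|)/\sqrt s$ in the integral for $I(s)$ and using dominated convergence, we find

$$I(s)\sim\frac K{\ell\sqrt s}\quad(s\to0),\qquad K=\int_{-\infty}^\infty\frac{F'(u)^2}{F(u)}\,du .$$

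Hence the optimal error is asymptotic to $\big(2\ell n/(Kt)\big)^2$.

In both cases (5.7) attains the optimum asymptotically.

## 6. SOME GENERALISATIONS

1) The normalized estimator of [1] divides the gain by $|\mathbf z_t|^2$, so it is not a feedback control in the sense of Section 3. The next theorem covers every normalization by a function of $|\mathbf z_t|$, and it does not need log-concavity. Its proof uses an integration by parts of the kind that underlies the van Trees inequality.

**Theorem 6.1.** Let $n\ge6$, and let the noise have an absolutely continuous density $p$ with finite Fisher information $I_0$. Allow $\varphi_t$ to depend on $\mathcal F_{t-1}$, $e_t$ and $|\mathbf z_t|$. Then $S_t\ge M_t(n-5)$ for all $t$, where (3.1) is taken with $1/I_0$ in place of $\sigma^2$. For Gaussian noise, $1/I_0=\sigma^2$.

*Proof.* Condition on $\mathcal F_{t-1}$ and $|\mathbf z_t|$, and put $s=s_{t-1}$. Let $c$ be the cosine of the angle between $\mathbf z_t$ and $\mathbf d_{t-1}$, and let $\rho=|\mathbf z_t|\sqrt s$. The pair $(c,e_t)$ has density proportional to

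$$(1-c^2)^{(n-3)/2}\,p(e-\rho c).$$

The quantity $w=\varphi_t|\mathbf z_t|/\sqrt s$ is a function of $e_t$. Put

$$X=s_t/s=1-2wc+w^2,\qquad g=w/X .$$

Then $X\ge1-c^2$, $\ |g|\le1/(1-c^2)$ and $\partial g/\partial c=2g^2$. Moreover,

$$1/X-1=2cg-Xg^2\le2cg-(1-c^2)g^2 .\tag{6.1}$$

Let $\zeta=-p'(\eta_t)/p(\eta_t)$. Integrate the $c$-derivative of $(1-c^2)^{(n-1)/2}\,p(e-\rho c)\,g$, first over $c$ and then over $e$. By the bound on $g$, the boundary terms vanish and all terms are integrable. We get

$$\mathsf E\{(1-c^2)(2g^2+\rho\zeta g)-(n-1)cg\}=0 .\tag{6.2}$$

Put $q=sI_0$, $\ \theta=1/(1+q)$ and $\beta=2\theta/(n-1)<1/2$. Add $\beta$ times (6.2) to the expectation of (6.1), and maximize the resulting quadratic in $g$. This gives

$$\mathsf E\{1/X-1\}\le\mathsf E\,\frac{[\,2(1-\theta)c+\beta(1-c^2)\rho\zeta\,]^2}{4(1-2\beta)(1-c^2)} .$$

Now average over $|\mathbf z_t|$ too. The variables $c,\rho,\zeta$ are independent, $c$ is symmetric, and

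$$\mathsf E\frac{c^2}{1-c^2}=\frac1{n-3},\qquad\mathsf E\{(1-c^2)\rho^2\zeta^2\}=(n-1)q .$$

Therefore

$$\mathsf E\{1/X-1\}\le\frac{q\,\big(1+\frac{n-1}{n-3}q\big)}{(1+q)\big((n-1)q+n-5\big)}\le\frac q{(n-3)q+n-5}.$$

The last inequality reduces to $(n-1)(n-5)\le(n-3)^2$. The right side is at most $s/f_{n-5}(s)-1$, and we conclude as in Theorem 4.1. □

2) As in [1, Section 6], let the parameter drift: $\mathbf b_t=\mathbf b_{t-1}+\mathbf g_t$ and $y_t=\mathbf z_t^{\mathrm T}\mathbf b_t+\eta_t$. Put $\mathbf d_t=\mathbf b_t-\hat{\mathbf b}_t$. Assume that the increments are $N(\mathbf 0,\gamma^2\mathbf I)$ with $\gamma>0$, independent of each other and of the inputs and noises. The drift adds $k\gamma^2$ to the state before each step, so the optimal linear trajectory in dimension $k$ is

$$M_t^\gamma(k)=f_k\big(M_{t-1}^\gamma(k)+k\gamma^2\big),\qquad M_0^\gamma(k)=S_0 .$$

**Theorem 6.2.** Let the noise be Gaussian and $n\ge5$. Every feedback control satisfies $S_t\ge M_t^\gamma(n-4)$ for all $t$, even if $\varphi_t$ may also depend on $\mathbf g_1,\dots,\mathbf g_t$.

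*Proof.* Lemma 2.2(b) with $v=1$ gives, conditionally on the past,

$$\mathsf E\,|\mathbf d_{t-1}+\mathbf g_t|^{-2}\le\frac1{s_{t-1}+(n-4)\gamma^2}.$$

The right side is an increasing concave function of $1/s_{t-1}$. Now apply (3.4) with $\mathbf d_{t-1}+\mathbf g_t$ in place of $\mathbf d_{t-1}$, and use Jensen's inequality as in Theorem 4.1. □

## 7. CONCLUSION

For white Gaussian inputs and log-concave noise, the optimal feedback trajectory has been located at every finite time, up to a factor $1+O(1/n)$ in the number of steps. In high dimension, little is gained by adapting the gain to past data, even with knowledge of the true parameter. The substantial gain comes from the shape of the correction as a function of the current residual. A nearly optimal shape can be computed in advance from the noise law and $S_0$, and for Gaussian noise Markl's linear law is already nearly optimal.

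We have not found the exact minimizer of $S_t$ in a fixed dimension, and the constants $n-5$ and $n+2$ are not claimed to be the best possible. The guarantee for the programmed control (5.7) is restricted to $t\le e^{n/4}$ and contains a remainder term. Correlated inputs are not covered.
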